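# Two Decision-Makers and an Appeal Identify Counterfactual Risk Under Selective Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *selective confounding*, confounders are recorded only for cases that do not receive the desired treatment, so they are never seen together with the outcome of interest. Kiani et al. proposed that differing decision policies and a review of initial decisions make counterfactual prediction possible nonetheless. We show that their predictors, when trained on their estimated labels, reduce to the confounded regression. We then prove that the two features do suffice when event times are recorded.

We assume proportional hazards with an unknown baseline and an unknown bounded risk function, a common case mix, and a review that upholds riskier cases more often. Two decision-makers then identify the counterfactual survival curve, unless their two observed survival curves satisfy a polynomial equation. Their policies need no model, neither has to be lenient, and each may affect the hazard directly. For noisy threshold policies without direct effects there is no exception at all.

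The proof rests on a rigidity theorem for duration models: apart from the same exception, two groups with unrelated bounded frailty distributions determine their common baseline hazard. We also give a consistent predictor, which attains the parametric rate for a categorical confounder with any fixed number of levels.

## 1 Introduction

Risk assessment tools in child welfare, medicine and criminal justice are asked what would happen to a case if nobody intervened. Records answer this directly only for the cases that were left alone, and those cases were chosen by people who could see their risk. The usual remedy is to adjust for confounders, which requires observing them together with the outcome.

Kiani et al. [1] pointed out that administrative data often fail this requirement in a particular way. A child who is removed from home acquires a detailed file, while a child who stays does not. The confounders are therefore recorded exactly when the in-home outcome is missing. They called this *selective confounding* and proposed that two features of the institution overcome it. Decision-makers follow different policies, and mistaken removals are reversed on review. Their error bounds, however, contain an uncontrolled label-error term, and Section 4.1 shows that this error preserves the whole confounding bias. Whether the two features identify the target was left open.

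There is reason to expect a negative answer. Comparing two decision-makers reveals the outcomes of the cases on which they disagree, but says nothing directly about the cases that both remove. If only a binary outcome is kept, no finite number of decision-makers is enough in general (Example 2). Moreover, as [1] stresses, decision-makers may not be valid instruments, because lenient agencies may offer better in-home services.

In this work we show that the answer is positive once the date of the event is used. Our contributions are as follows.

1. **A rigidity theorem (Theorem 1).** Two survival curves with a common baseline hazard and bounded frailties determine the baseline and both frailty distributions, unless the curves are algebraically dependent. The classical theorem of Elbers and Ridder [2] needs one frailty distribution to be a rescaling of the other. Here they may be unrelated, so the groups can be selected in any way.
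2. **Identification (Theorem 2).** Two decision-makers and a review identify the counterfactual survival curve of every case, including those that both would usually remove.
3. **A predictor (Theorem 3).** Its error vanishes with the errors of ordinary estimates of observable quantities, with no label-error term.

Section 5 shows that identification fails with one decision-maker, without event times, without the review, or with unbounded risk. It also shows that the polynomial exception is real.

## 2 Setup

**Selective Confounding:** A case has features $X$ and confounders $Z$, which may have any dimension. A decision-maker $J\in\{1,2\}$ either keeps the case at home ($T=a_1$) or removes it. Let $\tau$ be the time until further maltreatment if the case is kept, and let $H$ be the length of follow-up, which is six months in [1]. The outcome and the target are
$$Y_{a_1}=\mathbb I(\tau\le H),\qquad \nu(x)=\mathbb E(Y_{a_1}\mid X=x).$$
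Outside Section 4.1 we fix $x$, condition on $X=x$, and drop it from the notation. Every object below may depend on $x$ arbitrarily.

**Dual-Treatment Samples:** A removal is reviewed and is either upheld ($T=a_2$) or reversed ($T=a_3$). The reversed cases are the dual-treatment samples of [1]. We use them only through the *review score*
$$r(z)=\mathbb P(T=a_2\mid Z=z,\ T\ne a_1),\qquad R=r(Z).$$
Their outcomes are not used, so a short removal may have any effect on a child.

**Data:** We observe $(X,J,T)$ for every case. If $T\neq a_1$ we also observe $Z$. If $T=a_1$ we instead observe whether and when the event occurred in $[0,H]$. The data therefore determine the function $r$, together with
$$S_j(t)=\mathbb P(T=a_1,\ \tau>t\mid J=j),\qquad Q_j(\cdot)=\mathbb P(T\ne a_1,\ R\in\cdot\mid J=j).$$

**Assumptions:** A *baseline* is a continuous nondecreasing function $\Lambda$ on $[0,H]$ with $\Lambda(0)=0<\Lambda(H)$. A *model* is a joint law with the following four properties.

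- **A1 (Proportional hazards).** For $t\in[0,H]$,
$$\mathbb P(\tau>t\mid Z,J=j,T)=\exp\{-c_j\,\mu(Z)\,\Lambda(t)\}.$$
The baseline $\Lambda$ is unknown. The *risk* $M=\mu(Z)$ is an unknown function bounded away from $0$ and $\infty$. We set $c_1=1$, and $c_2>0$ is an unknown direct effect of the decision-maker.
- **A2 (Common case mix).** $J$ is independent of $Z$ and takes both values with positive probability.
- **A3 (Positivity).** $\mathbb P(T=a_1\mid Z,J)$ is bounded away from $0$ and $1$.
- **A4 (The review ranks risk).** $M=g(R)$ for an unknown nondecreasing function $g$.

Assumption A4 expresses the idea that the review corrects errors: the safer a removed case, the more likely its return. Define the acceptance probabilities and their ratio by
$$\kappa_j(m)=\mathbb P(T=a_1\mid M=m,J=j),\qquad \rho(m)=\kappa_2(m)/\kappa_1(m).$$
We ask one more property of the true model, but not of its competitors.

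- **A5 (Variation).** The function $g$ is strictly increasing, and $\kappa_1(M)\neq\kappa_2(M)$ almost surely.

The initial policies may cross each other and may use parts of $Z$ that are irrelevant to risk.

**Miscellaneous notation:** We write $g_\#Q$ for the image of a measure $Q$ under $g$. Tildes mark a competing model and hats mark estimates. Let $P_M$ be the law of $M$, and let $K_j=\kappa_jP_M$ be the unnormalized law of risk among the cases kept by $j$. Assumptions A1, A2 and A4 give
$$S_j(t)=\int e^{-c_jm\Lambda(t)}\,dK_j(m),\qquad K_j+g_\#Q_j=P_M, \tag{1}$$
$$\nu=\sum_{j}\mathbb P(J=j)\int\big(1-e^{-c_jm\Lambda(H)}\big)\,dP_M(m). \tag{2}$$

## 3 Related Work

Variation between decision-makers is the main tool for selectively labeled data. Contraction [3] evaluates rules within the caseload of the most lenient decision-maker. Other methods reach the full population by extrapolating a fitted curve in leniency [4, 5]. Chen, Li and Mao [6] obtain point identification from a valid instrument and a condition of no unmeasured common effect modifiers. Without conditions of this kind, the available results are bounds [6, 7, 8]. Our result needs no lenient decision-maker and no model of the policies, and it permits a direct effect. We do use the familiar subtraction that gives the distribution of compliers [9].

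When outcomes and covariates come from separate samples, treatment effects are in general only bounded [10]. Unlinked monotone regression [11, 12, 13] recovers a monotone link by removing noise of known or separately estimated law and then matching quantiles. Our last step is the same quantile matching. The difficulty lies before it, since we know neither the baseline nor the law of $Z$ among the labeled cases.

In duration analysis, one survival curve cannot separate the baseline from unobserved heterogeneity, or *frailty*. Elbers and Ridder [2] and Heckman and Singer [14] separate them using a covariate that is independent of the frailty. Later results use repeated spells [15], time-varying covariates [16], or a second hazard model for the treatment [17]. Here the two labeled groups are selected on their frailty by unknown rules, and there is only one spell. To our knowledge, Theorem 1 is the first identification result for that situation. Its price is bounded support, where [2] needs only a finite mean.

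Our proof draws on the factorization of entire functions under composition [18, 19] and on Weyl's construction of the Riemann surface of an analytic curve [20]. Lemma 2 below is a primality statement of a kind familiar in the factorization literature.

The closest work is [1], which introduced the problem and adapted the two-stage learners of Coston et al. [21]. Those learners are valid when a short removal has no effect and the observed dual-treatment outcomes serve as labels. We address the case where that effect is unknown.

## 4 Methodology

We first explain why estimating labels does not remove the bias. We then recover the baseline, identify the target and construct a predictor. The theorems are proved in the Appendix.

### 4.1 Standard and Two-Step Predictors

The standard predictor is $\omega(x)=\mathbb E(Y\mid X=x,T=a_1)$, and it is confounded. The scheme of [1] gives each dual-treatment sample the label $\omega(X)$. It regresses these labels on $(X,Z)$ and then applies regression adjustment (RA) or a doubly robust (DR) correction.

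**Proposition 1.** *If every regression in this scheme is exact, both the RA and the DR predictor equal $\omega(x)$.*

*Proof.* The labels are a function of $X$, so their regression on $(X,Z)$ is $\omega(X)$ and the DR residual is zero. Both methods then regress $\mathbb I(T=a_1)Y+\mathbb I(T\ne a_1)\omega(X)$ on $X$. The result is $\omega(X)$. ∎

### 4.2 Counterfactual Predictors

#### 4.2.1 Recovering the Baseline

A *representation* of two curves $S_1,S_2$ consists of a baseline $\Lambda$ and nonzero finite positive measures $G_1,G_2$ with compact support in $(0,\infty)$, such that
$$S_j(t)=L_j(\Lambda(t))\ \text{ on }[0,H],\qquad L_j(\lambda)=\int e^{-\lambda m}\,dG_j(m).$$
By (1), every model gives a representation, in which $G_j$ is the image of $K_j$ under $m\mapsto c_jm$. We call the curves *algebraically dependent* if $\Phi(S_1(t),S_2(t))=0$ on $[0,H]$ for some nonzero polynomial $\Phi$.

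**Theorem 1.** *For any two representations of the same curves, at least one of the following holds.*

*(a) They differ only in scale: for some $a>0$, $\tilde\Lambda=a\Lambda$ and $\tilde G_j$ is the image of $G_j$ under $m\mapsto m/a$.*

*(b) There are polynomials $A_1,A_2$ and entire functions $B,\tilde B$ such that*
$$L_j=A_j\circ B,\qquad \tilde L_j=A_j\circ\tilde B,\qquad B\circ\Lambda=\tilde B\circ\tilde\Lambda. \tag{3}$$

*In particular, the representation is unique up to scale unless $S_1$ and $S_2$ are algebraically dependent.*

The theorem assumes no smoothness and no relation between $G_1$ and $G_2$. The follow-up period can be arbitrarily short.

The idea is to plot $S_2$ against $S_1$, which eliminates the baseline. Bounded risk makes this plot part of a complex curve parametrized by entire functions of exponential type. We show that a transcendental curve has essentially only one parametrization by such Laplace transforms.

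#### 4.2.2 Identifying the Target

**Theorem 2.** *Let the true model satisfy A1–A5. Let a second model satisfy A1–A4 and produce the same observed law. The two models have the same $\mathbb P(\tau>t\mid Z,J)$ on $[0,H]$, and the same $\nu$, under any one of the following conditions.*

1. *$S_1$ and $S_2$ are not algebraically dependent.*
2. *In the true model, $\rho$ is one-to-one and $M$ has no atom at the top of its support.*
3. *In the true model, $\rho$ is one-to-one, $c_2=1$, and $M$ is not confined to the integer multiples of a single number.*
4. *In both models, $\rho$ is one-to-one and $c_2=1$.*

Condition 1 involves only observable curves. The other three cover noisy threshold policies
$$\kappa_j(m)=F(\theta_j-v(m)),\qquad \theta_1\ne\theta_2,$$
where $v$ is strictly increasing and $F$ is a strictly log-concave distribution function, such as the logistic or the normal. For these policies $\rho$ is strictly monotone, and $F$, $v$ and $\theta_j$ need not be known. By condition 4, this class without direct effects is identified for every bounded risk distribution. By condition 2, direct effects are harmless whenever risk is continuously distributed.

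Each part of the data has its own role. The event times give $K_1$ and $K_2$, and so the net distribution $K_2-K_1$ of risk among the marginal cases. The files of removed children give the net distribution $Q_1-Q_2$ of review scores among the same cases. Matching the two gives $g$, which assigns a risk to every removed case.

Theorem 1 also lets us exchange other assumptions for a restriction on the policies.

**Corollary 1.** *Suppose that $S_1$ and $S_2$ are not algebraically dependent. Then $\nu$ is also identified in each of the following classes.*

*(a) No random assignment. The case mix may depend on $J$ arbitrarily, and A3 holds. Assumption A1 holds with $c_j\mu(Z)$ replaced by $g_j(R)$, for unknown nondecreasing functions $g_j$ bounded away from $0$ and $\infty$. Given $Z$ and $J=j$, the odds of removal are $\theta_jR/(1-R)$, with $\theta_j$ unknown.*

*(b) No recorded confounder. A1–A3 hold, but $Z$ is never observed. Given $M=m$ and $J=j$, the odds of removal are $\theta_ju(m)$, with $u$ and $\theta_1\ne\theta_2$ unknown.*

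Part (a) suits comparisons between states, where both populations and services differ. The last step in the proof of (b) adapts the separable logit argument for missing outcomes [22] to a latent risk.

#### 4.2.3 Survival-Matching (SM) Predictor

The predictor fits equation (1) and evaluates equation (2). Below, $w$ stands for the odds that decision-maker 1 keeps a case with a given score.

> **Algorithm 1: Survival-Matching (SM)**
>
> **Input:** The data and a large constant $C_0$.
>
> **Stage 1:** Estimate $r$, $Q_1$ and $Q_2$ from the removed cases. Estimate $S_1$ and $S_2$ from the kept cases. Estimate $p_j=\mathbb P(J=j)$.
>
> **Stage 2:** Consider a nondecreasing $g$, a measurable $w$ and a constant $c_2$, all with values in $[1/C_0,C_0]$, and a function $\Lambda:[0,H]\to[0,C_0]$ with $\Lambda(0)=0$. With $\hat P=(1+w)\hat Q_1$, minimize, up to a tolerance that tends to zero,
> $$\max_j\ \sup_{t\le H}\Big|\hat S_j(t)-\int e^{-c_jg\Lambda(t)}\,d(\hat P-\hat Q_j)\Big|.$$
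>
> **Prediction:** $\hat\nu=\sum_j\hat p_j\int\big(1-e^{-\hat c_j\hat g\hat\Lambda(H)}\big)\,d\hat P$.

**Theorem 3.** *Assume A1–A5 and one of conditions 1–3. Suppose that $\kappa_2>\kappa_1$ and that the true parameters respect the bound $C_0$.*

*(a) Let $R$ have no atoms. Suppose that, in probability, $\hat S_j\to S_j$ uniformly, $\hat Q_j\to Q_j$ weakly, and $\hat p_j\to p_j$. Then $\hat\nu\to\nu$ in probability.*

*(b) Let $Z$ take $N\ge2$ values with distinct risks, and let $\rho$ be one-to-one. Let $\delta$ bound the tolerance and the errors in $\hat S_j$, $\hat p_j$ and the $N$ masses of each $\hat Q_j$. There are constants $C,\delta_0>0$, depending on the model and $C_0$, such that*
$$|\hat\nu-\nu|\le C\delta$$
*whenever $\delta\le\delta_0$ and $\hat r$ orders the $N$ values correctly.*

For a stratum $x$ of positive probability, empirical frequencies give $\delta=O_P(n^{-1/2})$, and they give the correct order with probability tending to one. Two decision-makers therefore yield the parametric rate for every fixed $N$. For continuous $X$, part (b) transfers the rate of the first-stage regressions to $\hat\nu(x)$.

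## 5 Examples

The following exact constructions mark the limits of Theorem 2. In all of them $c_j=1$. Examples 2 and 5 use a reference model in which $Z=M$ is uniform on $[1,2]$, $r(z)=z/3$, $\Lambda(t)=t$, $H=1$ and $\kappa_j(m)=j/(j+m)$. Its failure probability is $p(z)=1-e^{-z}$.

**Example 1 – One decision-maker:** A single curve $S_1$ is always fitted by a constant risk, with $\tilde\Lambda=-\log(S_1/S_1(0))$. The data can therefore never rule out the standard predictor.

**Example 2 – No event times:** Take the reference model with any finite number $k$ of decision-makers, and suppose that only $Y$ is recorded for kept cases. The functions $1,\kappa_1,\dots,\kappa_k$ are linearly independent, because the $\kappa_j$ have distinct poles. So some smooth $\xi$ has $\int_1^2\xi\kappa_j=0$ for all $j$ and $\int_1^2\xi\ne0$. For small $\epsilon$, the function $p+\epsilon\xi$ is an increasing failure probability. It gives the same data and a different $\nu$.

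**Example 3 – No review:** Drop A4. Let two values of $Z$ have different risks and different frequencies, and let each decision-maker keep the same mass of both. Exchanging the two risks preserves the data and changes $\nu$.

**Example 4 – The polynomial exception:** Let $Z$ be uniform on five values with increasing review scores and risks
$$1,\quad 1+\epsilon,\quad 2,\quad 2+\epsilon,\quad 2+2\epsilon,\qquad 0<\epsilon<1.$$
Let $K_j$ have masses $(\alpha_j/2,\ \alpha_j/2,\ \beta_j/4,\ \beta_j/2,\ \beta_j/4)$, with $(\alpha_1,\beta_1)=(0.1,0.1)$ and $(\alpha_2,\beta_2)=(0.2,0.3)$. Put $u=e^{-\Lambda}$, $v=e^{-(1+\epsilon)\Lambda}$ and $y=(u+v)/2$. Then $S_j=\alpha_jy+\beta_jy^2$.

For each $\epsilon$, choose $\Lambda$ so that $y(t)=e^{-t}$. The data then do not depend on $\epsilon$. However, $1-\nu=(2y+4y^2-uv)/5$ at $t=H$. This depends on $\epsilon$, since $uv<y^2$ and $uv\to y^2$ as $\epsilon\to0$.

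**Example 5 – Unbounded risk:** Boundedness cannot be weakened to finiteness of all exponential moments. We use subordination, as in Hougaard's stable frailty example [23]. In the reference model, let $\tilde K_j$ be the image of $K_j$ under the random map $m\mapsto m+\mathrm{Poisson}(m)$. Define $\tilde\Lambda$ by $\tilde\Lambda+1-e^{-\tilde\Lambda}=\Lambda$. These reproduce $S_1$ and $S_2$.

Regard $D=K_2-K_1$ as a measure on the values of $Z$. Let $\tilde\mu$ be the increasing map that carries $D$ to $\tilde D=\tilde K_2-\tilde K_1$. Let $\chi=d\tilde K_1/d\tilde D$, which lies in $[2,3]$ because $dK_1/dD$ does. Give the kept cases of the two decision-makers the $Z$-measures $\chi(\tilde\mu)D$ and $(1+\chi(\tilde\mu))D$, and leave the removed cases unchanged. This law has the same observables and satisfies A1–A4, except that $\tilde\mu$ is unbounded.

Its failure probability $\tilde p$ is increasing, and under $D$ it is a nontrivial mean-preserving spread of $p$. Hence $E(z)=\int_z^2(\tilde p-p)\,dD$ is nonnegative, vanishes at $z=1$, and is not identically zero. The cases removed by decision-maker 2 have $Z$-measure $(1+z)D$, so
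$$\tilde\nu-\nu=\int(\tilde p-p)(1+z)\,dD=\int_1^2E(z)\,dz>0.$$

## 6 Summary

Policy variation and review do overcome selective confounding in a nonparametric proportional hazards model with bounded risk. One decision-maker is not enough, and two suffice outside an algebraic exception. The review only has to order the cases, because the timing of in-home events supplies the scale of risk. The underlying rigidity theorem applies to any two groups with a common baseline and bounded frailties, however they were selected.

The argument uses analytic continuation, so it relies on proportional hazards holding exactly. We give no rate for continuous confounders, and the constant in Theorem 3(b) may grow quickly with $N$. Stage 2 is a nonconvex problem whose numerical behavior we have not studied.

## A Appendix

### A.1 Proof of Theorems

Let $L$ be the Laplace transform of a nonzero finite positive measure with compact support in $(0,W]$. Then $L$ is entire and nonconstant, and
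$$|L(\lambda)|\le L(0)\,e^{W\max(0,-\operatorname{Re}\lambda)}. \tag{4}$$
On the real line, $L$ decreases from $\infty$ to $0$ and its derivative never vanishes.

**Lemma 1 (Common outer factor).** *For any two representations of the same curves, there are entire functions $A_1,A_2,B,\tilde B$ that satisfy (3).*

*Proof.* A *branch* is an injective holomorphic map $e$ from a disc around $0$ into $\mathbb C^2$. Two branches are equivalent if, near $0$, they differ by a biholomorphic change of variable fixing $0$. We use two classical facts [20].

- Every nonconstant holomorphic germ $(\mathbb C,\lambda)\to\mathbb C^2$ factors as $e\circ b$, where $e$ is a branch, $b$ is holomorphic and $b(\lambda)=0$. The class $[e]$ is unique. It is the Puiseux parametrization, or normalization, of the image germ.
- The classes form a Hausdorff complex manifold $\mathcal G$ of dimension one, with charts $w\mapsto[e(w+\cdot)]$. The map $A:[e]\mapsto e(0)$ is holomorphic. The Hausdorff property holds because two distinct irreducible curve germs at a point meet locally only at that point.

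Let $\mathbf L=(L_1,L_2)$, and let $B(\lambda)\in\mathcal G$ be the class attached to the germ of $\mathbf L$ at $\lambda$. In the chart above, $B$ is the function $b$. Hence $B:\mathbb C\to\mathcal G$ is holomorphic and $\mathbf L=A\circ B$. Define $\tilde B$ from $\tilde{\mathbf L}$ in the same way.

The map $h=\tilde L_1^{-1}\circ L_1$ is a real-analytic diffeomorphism of $\mathbb R$, and $h\circ\Lambda=\tilde\Lambda$. The identity $\mathbf L=\tilde{\mathbf L}\circ h$ holds on the interval $[0,\Lambda(H)]$, and therefore on a complex neighborhood of it. Since $h$ is locally biholomorphic there, $B\circ\Lambda=\tilde B\circ\tilde\Lambda$. In particular, $B$ and $\tilde B$ map into the same connected component $\Sigma$ of $\mathcal G$.

The Riemann surface $\Sigma$ receives a nonconstant holomorphic map from $\mathbb C$. By Liouville's theorem, its universal cover is not the disc. It also carries the nonconstant holomorphic function $A_1$, so it is not compact. By the uniformization theorem, $\Sigma$ is isomorphic to $\mathbb C$ or to $\mathbb C\setminus\{0\}$.

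In the first case we are done. In the second, write $B=e^{f}$ and $\tilde B=e^{\tilde f}$ with $f,\tilde f$ entire. The function $f\circ\Lambda-\tilde f\circ\tilde\Lambda$ is continuous with values in $2\pi i\mathbb Z$, so we may choose $\tilde f$ to make it zero. Now replace $(A,B,\tilde B)$ by $(A\circ\exp,f,\tilde f)$. ∎

**Lemma 2 (No nonlinear inner factor).** *Let $L$ satisfy (4) and be nonconstant. If $L=A\circ B$, where $A$ and $B$ are entire and $A$ is not a polynomial, then $B$ is affine.*

*Proof.* Write $\mathcal M(s,f)=\max_{|z|=s}|f(z)|$. After a translation absorbed into $A$, we may assume $B(0)=0$. We use three classical results.

- **Pólya [18].** There is a constant $c>0$ with $\mathcal M(s,A\circ B)\ge\mathcal M\big(c\,\mathcal M(s/2,B),A\big)$. If $A\circ B$ has finite order and $B$ is not a polynomial, then $A$ has order zero.
- **Wiman [24, Ch. 3].** A nonconstant entire function $f$ of order less than $1/2$ has $\limsup_{s\to\infty}\min_{|z|=s}|f(z)|=\infty$.
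- **Phragmén–Lindelöf [24, Ch. 6].** An entire function $f$ with $\log\mathcal M(s,f)=o(s)$ that is bounded on a line is constant.

Suppose first that $B$ is not a polynomial. Then $A$ has order zero. Let $\Pi$ be the closed right half-plane. By (4), $|A|\le L(0)$ on the connected set $B(\Pi)$. By Wiman's theorem, this set misses arbitrarily large circles centered at the origin, so it is bounded.

Thus $B$ is nonconstant and bounded on a line. It follows that $\log\mathcal M(s_k,B)\ge\eta s_k$ for some $\eta>0$ and some sequence $s_k\to\infty$. Since $A$ is not a polynomial, $\log\mathcal M(s,A)/\log s\to\infty$. Pólya's inequality then gives $\log\mathcal M(2s_k,L)/s_k\to\infty$, which contradicts (4).

Hence $B$ is a polynomial of some degree $d\ge1$. Suppose that $d\ge3$. For large $|z|$, the arguments of the roots of $B(\lambda)=z$ are nearly equally spaced, so one root lies in $\Pi$. Then $A$ is bounded, which is impossible.

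Suppose that $d=2$. Then $L(\lambda)=L(\lambda_0-\lambda)$ for some $\lambda_0\in\mathbb C$. By (4), $L$ is bounded on $\operatorname{Re}\lambda\ge\operatorname{Re}\lambda_0/2$, and by this symmetry it is bounded everywhere. This is also impossible, so $d=1$. ∎

**Theorem 1:** Take $A_1,A_2,B,\tilde B$ from Lemma 1. If both $A_j$ are polynomials, then (b) holds. Any two polynomials in one variable are algebraically dependent, so in that case $S_1$ and $S_2$ are as well.

Otherwise some $A_j$ is not a polynomial. Lemma 2, applied to $L_j$ and $\tilde L_j$, shows that $B$ and $\tilde B$ are affine and nonconstant. By (3), $\tilde\Lambda$ is an affine function of $\Lambda$. Both vanish at $0$ and are positive at $H$, so $\tilde\Lambda=a\Lambda$ with $a>0$. For both $j$, we then have $L_j(\lambda)=\tilde L_j(a\lambda)$ on an interval, and hence everywhere. Uniqueness of Laplace transforms gives (a). ∎

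The next lemma describes alternative (b) when the acceptance ratio is one-to-one.

**Lemma 3.** *Consider a model in which $\rho$ is one-to-one, and let $W$ be the top of the support of $M$. Suppose that $\int e^{-c_jm\lambda}\,dK_j(m)=A_j(B(\lambda))$ for $j=1,2$, where the $A_j$ are polynomials and $B$ is entire. Then $M$ has an atom at $W$. If $c_2=1$, then moreover $B(\lambda)=\zeta e^{-b\lambda}+q$ for some $b>0$ and $\zeta,q\in\mathbb C$ with $\zeta\neq0$.*

*Proof.* Let $n_j=\deg A_j\ge1$. By A3, the measures $K_1$, $K_2$ and $P_M$ have bounded densities with respect to each other.

*Case $c_2\ne1$.* Put $\phi(s)=-\log\int e^{-s(W-m)}\,dK_1(m)$. Since $W$ is in the support, $\phi(s)=o(s)$ as $s\to\infty$. Also $A_j(B(-s))\to\infty$, so $|B(-s)|\to\infty$, and
$$n_j\log|B(-s)|=c_jWs-\phi(c_js)+O(1).$$
Comparing the linear terms gives $n_2=c_2n_1$. Comparing the remainders gives $\phi(s)=\phi(c_2s)/c_2+O(1)$.

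With $\gamma=\max(c_2,1/c_2)>1$, we obtain $\phi(s)\le\phi(\gamma s)/\gamma+C$ for all large $s$. Iterating $k$ times gives
$$\phi(s)\le\gamma^{-k}\phi(\gamma^ks)+C\gamma/(\gamma-1).$$
The first term tends to zero as $k\to\infty$, so $\phi$ is bounded above. Hence $K_1(\{W\})=\lim_{s\to\infty}e^{-\phi(s)}>0$.

*Case $c_2=1$.* We have $|B|\le C(1+|A_1\circ B|)$, so $B$ obeys a bound of the form (4). By the Paley–Wiener–Schwartz theorem [25, Thm. 7.3.1], $B$ is the Laplace transform of a distribution $\beta$ supported in $[0,W]$.

For a nonzero compactly supported distribution, call the largest point of its support its *top*. Tops add under convolution [25, Thm. 4.3.3]. A distribution supported at $0$ has a polynomial transform, and that transform is constant if it is bounded on the right half-plane. Since $B$ is nonconstant, the top $b$ of $\beta$ is therefore positive.

The measure $K_j$ is the polynomial $A_j$ evaluated at $\beta$ under convolution, so its top is $n_jb$. Hence $n_1=n_2=n$ and $W=nb$. Let $\alpha_j$ be the leading coefficient of $A_j$. The measure $K_2-(\alpha_2/\alpha_1)K_1$ is a polynomial of degree less than $n$ in $\beta$, so it vanishes on $(W-b,W]$. Thus $\rho$ is constant $K_1$-almost everywhere on that interval. Since $\rho$ is one-to-one, the restriction of $K_1$ to the interval is a single atom $k\delta_W$ with $k>0$.

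It follows that the distribution
$$\beta^{*n}-(k/\alpha_1)\,\delta_{nb}=(\beta-\zeta_1\delta_b)*\cdots*(\beta-\zeta_n\delta_b)$$
is supported in $[0,(n-1)b]$, where $\zeta_1,\dots,\zeta_n$ are the distinct $n$-th roots of $k/\alpha_1$. Any two factors differ by a nonzero multiple of $\delta_b$, so at least $n-1$ of them have top $b$. Because tops add, the remaining factor is zero or is supported at $0$. Its transform $B(\lambda)-\zeta_ie^{-b\lambda}$ is bounded on the right half-plane and is therefore constant. ∎

**Theorem 2:** *Step 1: the baselines are proportional.* By Theorem 1, we only need to consider alternative (b). Condition 1 excludes it directly. Condition 2 excludes it by Lemma 3. Under condition 3, Lemma 3 would make $L_1$ a polynomial in $e^{-b\lambda}$. Then $M$ would be confined to the multiples of $b$, which is excluded.

Under condition 4, Lemma 3 applies to both models. After an affine change of variable absorbed into the $A_j$, we have
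$$B(\lambda)=e^{-b\lambda},\qquad \tilde B(\lambda)=\zeta e^{-\tilde b\lambda}+q.$$
The coefficients of $A_1$ are now the masses of $K_1$. So $A_1(0)=0$ and $A_1>0$ on $(0,\infty)$.

Evaluating $B\circ\Lambda=\tilde B\circ\tilde\Lambda$ at $t=0$ and $t=H$ gives $\zeta+q=1$ and $\zeta>0$. Hence $\tilde B$ maps $[0,\infty)$ onto $(q,1]$. Since $A_1\circ\tilde B=\tilde L_1$ is positive on $[0,\infty)$, we have $q\ge0$. Since $\tilde L_1$ tends to zero, $A_1(q)=0$. Therefore $q=0$, $\zeta=1$ and $\tilde b\tilde\Lambda=b\Lambda$.

*Step 2: the direct effect and the kept risks agree.* Rescale $\tilde\mu$ so that $\tilde\Lambda=\Lambda$. Uniqueness of Laplace transforms gives $\tilde G_j=G_j$. In each model, $K_1$ and $K_2$ have the same support by A3. So $c_2$ is the ratio of the tops of $G_2$ and $G_1$. This gives $\tilde c_2=c_2$, and then $\tilde K_j=K_j$.

*Step 3: the links agree.* Let $D=K_2-K_1$. Equation (1) in the two models gives
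$$g_\#(Q_1-Q_2)=D=\tilde g_\#(Q_1-Q_2).$$
The nondecreasing map $\psi=\tilde g\circ g^{-1}$ therefore satisfies $\psi_\#D=D$. Passing to total variation measures gives $|D|\le\psi_\#|D|$. The two sides have the same mass, so they are equal.

For each rational $s$, the sets $\{m:\psi(m)\le s\}$ and $\{m:m\le s\}$ are nested and have the same $|D|$-measure. Hence $\psi(m)=m$ for $|D|$-almost every $m$. By A5, $|D|=|\kappa_2-\kappa_1|P_M$ has the same null sets as $P_M$. By A3, the law of $Z$ in either model has the same null sets as its observed law among removed cases. Thus $\tilde\mu=\mu$ almost surely in both models.

The conditional survival curves now agree by A1. Equation (1) gives $\tilde P_M=P_M$, and equation (2) gives $\tilde\nu=\nu$. ∎

**Corollary 1:** In both classes, Theorem 1 determines $\Lambda$, $G_1$ and $G_2$ up to a common scale, which does not affect $\nu$.

(a) Among the cases kept by $j$, the score has the unnormalized law
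$$V_j(dr)=\theta_j^{-1}\,\frac{1-r}{r}\,Q_j(dr).$$
Its mass is $S_j(0)$, which determines $\theta_j$. We have $(g_j)_\#V_j=G_j$, and the nested-set argument of Step 3 shows that this determines $g_j$ almost everywhere. The law of $R$ given $J=j$ is $V_j+Q_j$, so $\nu$ is determined.

(b) Step 2 determines $c_2$, $K_1$, $K_2$ and hence $\rho$. Comparing $S_1(0)$ with $S_2(0)$ shows which decision-maker is stricter, so we may assume $\theta=\theta_1/\theta_2>1$. Solving for the odds gives $1<\rho<\theta$ and
$$P_M=\Big(1+\frac{\rho-1}{\theta-\rho}\Big)K_2.$$
The mass of the right-hand side is strictly decreasing in $\theta$ and must equal one. This determines $\theta$ and $P_M$, and (2) gives $\nu$. ∎

**Theorem 3:** (a) By the subsequence characterization of convergence in probability, it suffices to treat a deterministic convergent sequence of first-stage estimates. We use the following consequence of the extended continuous mapping theorem. Suppose that uniformly bounded monotone functions $g_n$ converge pointwise to $g$, and that finite positive measures $V_n$ converge weakly to an atomless $V$. Then
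$$\int e^{-\lambda g_n}\,dV_n\to\int e^{-\lambda g}\,dV,$$
and equicontinuity makes the convergence locally uniform in $\lambda$.

Insert the true $g,c_2,\Lambda$ into the criterion, together with a continuous $w$ that is close to the true odds in $L^1(Q_1)$. This shows that the infimum of the criterion tends to zero.

Now take any subsequence of the fitted parameters. By Helly's theorem and weak compactness, a further subsequence satisfies
$$\hat g\to\tilde g,\qquad \hat w\hat Q_1\to\tilde wQ_1,\qquad \hat c_2\to\tilde c_2,$$
with limits that respect the same bounds. Since $0\le Q_1-Q_2\le Q_1$, the measures
$$\tilde K_1=\tilde g_\#(\tilde wQ_1),\qquad \tilde K_2=\tilde g_\#(\tilde wQ_1+Q_1-Q_2)$$
are positive and have the same support.

The fitted transforms converge locally uniformly to the corresponding $\tilde L_j$. Because the criterion tends to zero, $\hat\Lambda(t)\to\tilde\Lambda(t):=\tilde L_1^{-1}(S_1(t))$. This limit is a baseline, and $S_j=\tilde L_j\circ\tilde\Lambda$ for both $j$.

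The limit thus satisfies (1), with $\tilde P_M=\tilde g_\#((1+\tilde w)Q_1)$. Steps 1–3 above apply to it. They show that, up to scale, $\tilde\Lambda,\tilde g,\tilde c_2,\tilde K_j$ are the true ones. So $\hat\nu\to\nu$ along the further subsequence, and hence along the whole sequence.

(b) List the values of $Z$ by increasing risk, $m_1<\dots<m_N$. Put $k_l=K_1\{m_l\}$, $d_l=K_2\{m_l\}-k_l$ and $c=c_2$. Then
$$L_1(\lambda)=\sum_lk_le^{-m_l\lambda},\qquad L_2(\lambda)=\sum_l(k_l+d_l)e^{-cm_l\lambda}.$$
When the estimated order is correct, Stage 2 fits $\Lambda$ and $\vartheta=(m,k,c)$ in these formulas, with each $d_l$ replaced by an estimate that is within $2\delta$ of it. The true parameters have criterion $O(\delta)$, so the fitted ones do too. Rescale the fit so that $\hat m_1=m_1$, which changes neither the criterion nor $\hat\nu$.

We claim that $|\hat\vartheta-\vartheta|=O(\delta)$. If not, there is a sequence with $\delta\to0$ and $\delta/\eta\to0$, where $\eta=|\hat\vartheta-\vartheta|$. The compactness argument of (a), which is now finite-dimensional, gives $\eta\to0$. Along a subsequence, $(\hat\vartheta-\vartheta)/\eta$ converges to a unit vector $(\dot m,\dot k,\dot c)$ with $\dot m_1=0$. Let $\dot L_j$ be the derivative of $L_j$ in that direction.

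The derivative $L_1'$ is bounded away from zero on bounded intervals, so the fit of $S_1$ gives $\hat\Lambda(t)-\Lambda(t)=O(\eta+\delta)$. A Taylor expansion of both fits then gives
$$\eta\,\dot L_j(\Lambda(t))+L_j'(\Lambda(t))\big(\hat\Lambda(t)-\Lambda(t)\big)=o(\eta),\qquad j=1,2.$$
Eliminating $\hat\Lambda-\Lambda$ yields $\dot L_1L_2'=\dot L_2L_1'$ on an interval, and hence everywhere.

Put $\alpha_l=k_lm_l$ and $\beta_l=c(k_l+d_l)m_l$. The ratios $\beta_l/\alpha_l=c\rho(m_l)$ are distinct. The functions $e^{-s\lambda}$ and $\lambda e^{-s\lambda}$, for distinct $s$, are linearly independent. The last identity therefore splits into two identities of the form
$$\sum_{l,i}(u_l-v_i)\,\alpha_l\beta_i\,e^{-(m_l+cm_i)\lambda}=0. \tag{5}$$
In the first, $u_l=\dot m_l/m_l$ and $v_l=u_l+\dot c/c$. In the second, $u_l=\dot k_l/\alpha_l$ and $v_l=\dot k_l/\beta_l$. In both, the smallest exponent gives $u_1=v_1$ and the largest gives $u_N=v_N$.

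Suppose that $u_1=v_1=0$, and let $l$ be the first index with $(u_l,v_l)\ne(0,0)$. The smallest exponent that can survive in (5) belongs to the pair $(l,1)$ or to the pair $(1,l)$. If $c\ne1$, these two exponents differ, which forces $u_l=0$ or $v_l=0$. If $c=1$, they coincide, which forces
$$u_l\alpha_l\beta_1=v_l\alpha_1\beta_l. \tag{6}$$

In the first identity, $u_1=0$ gives $\dot c=0$, so $u=v$. Then neither $u_l$ nor $v_l$ is zero, and (6) contradicts the distinctness of the ratios. No such $l$ exists, so $\dot m=0$.

In the second identity, suppose first that $\alpha_1\ne\beta_1$. Then $u_1=v_1$ gives $\dot k_1=0$. Again neither $u_l$ nor $v_l$ is zero, and (6) would give $\alpha_1=\beta_1$. So $\dot k=0$. If instead $\alpha_1=\beta_1$, then $\alpha_N\ne\beta_N$, and the same argument starting from the largest exponent gives $\dot k=0$.

The unit vector is therefore zero. This contradiction proves the claim. The fit of $S_1$ now gives $\hat\Lambda(H)-\Lambda(H)=O(\delta)$. Finally, $\hat\nu$ is a smooth function of $\hat\vartheta$, $\hat\Lambda(H)$, $\hat p_j$ and the masses of $\hat Q_1$, and it equals $\nu$ at their true values. Hence $|\hat\nu-\nu|\le C\delta$. ∎
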